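\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\sH}{\mathsf H}
\newcommand{\sT}{\mathsf T}
\newcommand{\con}{\mathrm{con}}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title{Sharp Node Counts in Backward Quadrature Learning for Parametric Parabolic PDEs: A Hermite Regularity Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study how many quadrature nodes per time step the backward quadrature learning (BQL) method of Han, Ji and Qi~\cite{HJQ} needs in order to retain the mean-square error $O(1/N)$ of the $N$-step Euler scheme for Lipschitz BSDEs. Their convergence theorem requires $M\ge cN^2$ learned nodes. We obtain the same conclusion, for the same algorithm and under the same remaining hypotheses, with $M\ge c\sqrt N$, and we show that $1/2$ is the smallest exponent valid in all dimensions. If their regularity hypothesis on the fitted surrogates is dropped, the optimal order is $N$. If the forward coefficients are bounded and uniformly elliptic, a number of nodes independent of $N$ suffices, with no regularity of the surrogates. Finally, $d+2$ suitably drawn random nodes attain the rate in expectation for every Lipschitz problem in dimension $d$. The main tool for learned nodes is an estimate for the Hermite components of order at least four of the discrete value function, which needs neither smoothness nor ellipticity.

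\section{Introduction}
\subsection{Problem setting and methodological development}
Many computations in finance and control require the solution of a whole family of semilinear equations
\begin{equation}\label{pde}
\partial_tu^p+\mu_p\cdot D_xu^p+\tfrac12\operatorname{Tr}(\sigma_p\sigma_p^\top D_x^2u^p)+f_p(\cdot,u^p,\sigma_p^\top D_xu^p)=0,\qquad u^p(T,\cdot)=g_p,
\end{equation}
on $[0,T)\times\R^d$, indexed by a parameter $p$. Through their representation by backward stochastic differential equations (BSDEs)~\cite{PP}, these equations can be approximated by $N$ successive Gaussian integrations, with mean-square error $O(1/N)$ for Lipschitz data~\cite{Zhang,BT,BZ}. An implementation replaces each integral by a finite sum, and the cost of evaluating a step is proportional to the length $M$ of that sum.

One line of work uses Monte Carlo sums inside deep backward schemes of the type introduced in~\cite{HPW}. The bound of Han, Ji and Li~\cite[Theorem~3.1]{HJL} contains a sampling term $N^2/M$. Wang and Wang~\cite{WW} reduce the variance by antithetic pairs and a linear control variate, and prove consistency when the sampling and learning errors vanish. A second line replaces the Gaussian increment by a fixed finitely supported law. Rates are known for scalar equations with smooth coefficients~\cite{GLL}, for a one-dimensional Brownian forward process with H\"older data~\cite{DGGLN}, and for a multidimensional Brownian forward process with a smooth solution~\cite{Tanaka}. These three results do not cover general Lipschitz forward coefficients or fitted value functions.

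Han, Ji and Qi~\cite{HJQ}, building on~\cite{BJMW}, train the nodes by least squares and fit a surrogate to the result at each time level. Their error bound contains the quadrature term $N/M$, so their convergence theorem~\cite[Theorem~4.4]{HJQ} assumes $M\ge cN^2$. To our knowledge, this is the best available result for the method.

There are three obstacles to lowering this count. (i) \emph{Low regularity.} For a degenerate diffusion the solution may be merely Lipschitz, so Taylor expansions are unavailable. (ii) \emph{Bias.} Learned nodes need not match any Gaussian moment, and their errors need not cancel across time levels. (iii) \emph{Feedback.} The function being integrated contains all earlier errors, which are controlled only in $L^2$. We address the first obstacle by expanding each step in Hermite polynomials of the increment. We address the other two by comparing the learned nodes with random rules of degree three, and by restarting the exact recursion on time blocks of suitable length.

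\subsection{Overview of this work}
Our results are as follows.
\begin{itemize}
\item Under the hypotheses of~\cite{HJQ}, we replace the quadrature term $N/M$ by $N/M^4$. Hence $M\ge c\sqrt N$ suffices. For bounded, uniformly elliptic coefficients the term disappears once $M$ exceeds a constant (Theorem~\ref{main}).
\item We prove lower bounds that hold even when the nodes for the value update minimize their population risk exactly (Theorem~\ref{lower}). They show that the exponent $1/2$ cannot be lowered uniformly in $d$.
\item We show that $d+2$ random nodes, with no node training, give the full rate for all Lipschitz problems (Theorem~\ref{random}). The resulting estimate is false with $d+1$ nodes (Proposition~\ref{lowerZ}).
\end{itemize}
The table lists the node counts for mean-square error $O(1/N)$, up to constants in the first three rows.
\begin{center}
\begin{tabular}{lllll}
\toprule
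Nodes & Additional hypothesis & Sufficient in \cite{HJQ} & Sufficient here & Necessary\\
\midrule
learned & Lipschitz surrogates & $N^2$ & $N^{1/2}$ & $N^{d/(2d+2)}$\\
learned & none & -- & $N$ & $N$\\
learned & bounded, elliptic coefficients & -- & $1$ & $1$\\
random & none & -- & $d+2$ & $d+2$\\
\bottomrule
\end{tabular}
\end{center}

Section~2 introduces the discretization and the Hermite seminorms. Section~3 describes the method and the random rules. Section~4 states the results and proves the convergence theorems, and Section~5 concludes. The appendices contain the stability estimates, the node constructions, the regularity proof and the examples.

\section{Preliminaries}
\subsection{Probabilistic Representation and Time Discretization}
Let $(P,X_0)$ be a random parameter and initial state, independent of a $d$-dimensional Brownian motion $W$. The parameter takes values in a Euclidean space. The system associated with \eqref{pde} is
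\begin{align*}
\mathcal X_t&=X_0+\int_0^t\mu_P(s,\mathcal X_s)\,ds+\int_0^t\sigma_P(s,\mathcal X_s)\,dW_s,\\
Y_t&=g_P(\mathcal X_T)+\int_t^Tf_P(s,\mathcal X_s,Y_s,Z_s)\,ds-\int_t^TZ_s\cdot dW_s .
\end{align*}
Put $h=T/N$, $t_i=ih$ and $\zeta_i=(W_{t_{i+1}}-W_{t_i})/\sqrt h$. Write $\E_i$ for conditional expectation given $\cF_i=\sigma(P,X_0,\zeta_0,\dots,\zeta_{i-1})$. For $q=(p,x)$ and $\theta\in\R^d$, let
\[
\Phi_i(q,\theta)=\bigl(p,\;x+h\mu_p(t_i,x)+\sqrt h\,\sigma_p(t_i,x)\theta\bigr).
\]
The Euler chain $Q_i=(P,X_i)$ is defined by $Q_{i+1}=\Phi_i(Q_i,\zeta_i)$. We denote the law of $Q_i$ by $\rho_i$ and the norm of $L^2(\rho_i)$ by $\|\cdot\|_i$. For random variables, $\|\cdot\|$ is the $L^2$ norm. Vectors, matrices and tensors carry the Euclidean norm $|\cdot|$.

Let $\gamma$ be the standard Gaussian measure on $\R^d$. At level $i$, write $v^q(\theta)=v(\Phi_i(q,\theta))$ and define
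\begin{gather*}
K_iv(q)=\int v^q\,d\gamma,\qquad D_iv(q)=h^{-1/2}\int v^q(\theta)\,\theta\,\gamma(d\theta),\\
F_i(v,z)(q)=\int f_p(t_i,x,v^q(\theta),z(q))\,\gamma(d\theta),\qquad S_iv=K_iv+hF_i(v,D_iv).
\end{gather*}
The backward Euler scheme with exact expectations is $y_N=g$, $z_i=D_iy_{i+1}$, $y_i=S_iy_{i+1}$.

\subsection{Hermite Expansions}
Let $\sH_k$ be the projection of $L^2(\gamma)$ onto the Hermite polynomials of total degree $k$. Set $\Pi_k=\sum_{j\ge k}\sH_j$ and $\sT_\varrho=\sum_k\varrho^k\sH_k$. We use the Gaussian Poincar\'e inequality and three other standard facts~\cite{Janson}, valid for vector-valued functions in any dimension:
\begin{align}
\|\sH_k\phi\|_{L^2(\gamma)}^2&=\frac1{k!}\Bigl|\int\nabla^k\phi\,d\gamma\Bigr|^2\quad\text{for polynomials }\phi,\label{H1}\\
\|(1+|\theta|)\phi\|_{L^2(\gamma)}^2&\le C\sum_k(k+1)\|\sH_k\phi\|_{L^2(\gamma)}^2,\label{H2}\\
\|\sT_{1/\sqrt2}\,\phi\|_{L^2(\gamma)}&\le\|\phi\|_{L^{3/2}(\gamma)}.\label{H3}
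\end{align}
The second follows from the three-term recurrence, and the third is Nelson's hypercontractive inequality. For $v\in L^2(\rho_{i+1})$, define
\[
[v]_{i,k}^2=\int\|\Pi_kv^q\|_{L^2(\gamma)}^2\,\rho_i(dq).
\]
These seminorms decrease in $k$, and orthogonality gives
\begin{equation}\label{pyth}
\|K_iv\|_i^2=\|v\|_{i+1}^2-[v]_{i,1}^2,\qquad h\|D_iv\|_i^2=[v]_{i,1}^2-[v]_{i,2}^2 .
\end{equation}

\section{Backward Quadrature Learning Method}
\subsection{The Backward Recursion}
We recall the method of~\cite{HJQ}, with the nodes divided by $\sqrt h$. Start from $v_N=g$. Given the surrogate $v_{i+1}$, choose nodes $(\xi^Z_m)_{m\le M_Z}$ and then $(\xi^Y_m)_{m\le M}$ in $\R^d$. They depend on $i$ but not on $q$. Set
\begin{equation}\label{bql}
\widehat z_i(q)=\frac1{M_Z\sqrt h}\sum_{m=1}^{M_Z}v_{i+1}^q(\xi_m^Z)\,\xi_m^Z,\qquad
\widehat y_i(q)=\frac1M\sum_{m=1}^M\phi_{i,q}(\xi_m^Y),
\end{equation}
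where $\phi_{i,q}(\theta)=v_{i+1}^q(\theta)+hf_p(t_i,x,v_{i+1}^q(\theta),\widehat z_i(q))$. A surrogate $v_i$ is then fitted to $\widehat y_i$. We allow $v_i$ to be any Borel function. In~\cite{HJQ}, $v_i$ is a network and $M_Z=M$.

\subsection{Learned Nodes}
Put $\bar y_i=K_iv_{i+1}+hF_i(v_{i+1},\widehat z_i)$. The local errors, which we assume to be finite, are
\[
r_{i,Z}=\|\widehat z_i-D_iv_{i+1}\|_i^2,\qquad r_{i,Y}=\|\widehat y_i-\bar y_i\|_i^2,\qquad r_{i,\con}=\|v_i-\widehat y_i\|_i^2 .
\]
For $\alpha\in\{Z,Y\}$, training seeks to minimize $r_{i,\alpha}$ over the $\alpha$-nodes of level $i$, with everything computed earlier held fixed. Let the excess risk $\varepsilon_{i,\alpha}$ be the attained value minus the infimum. We collect the learning errors in
\begin{equation}\label{residual}
\cR=h\sum_{i<N}\varepsilon_{i,Z}+\Bigl(\sum_{i<N}\bigl(\sqrt{\varepsilon_{i,Y}}+\sqrt{r_{i,\con}}\bigr)\Bigr)^2 .
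\end{equation}

\subsection{Moment-Matched Random Nodes}
Expectation over random nodes, and over any randomness in the fitting, is denoted by $\bE$. This randomness is independent of $(P,X_0,W)$.

\begin{lemma}[Three random rules]\label{nodes}
There are laws for $(\xi_1,\dots,\xi_M)$, depending only on $d$ and $M$, with the following properties for all $\phi\in L^2(\gamma)$. The constants $\kappa$, $M_1$, $C$ depend only on $d$.
\begin{enumerate}
\item[(a)] For $M\ge d+2$,
\[
\bE\Bigl|\frac1M\sum_m\phi(\xi_m)\xi_m-\int\phi(\theta)\theta\,\gamma(d\theta)\Bigr|^2\le\kappa\|\Pi_2\phi\|_{L^2(\gamma)}^2 .
\]
If $M\ge2d+5$, one can take $\kappa=\sqrt2$.
\item[(b)] For $M\ge2$, the average $\frac1M\sum_m\phi(\xi_m)$ has mean $\int\phi\,d\gamma$ and variance at most $\|\Pi_2\phi\|_{L^2(\gamma)}^2/(M-1)$.
\item[(c)] For $M\ge M_1$,
\[
\bE\Bigl|\frac1M\sum_m\phi(\xi_m)-\int\phi\,d\gamma\Bigr|^2\le\frac CM\|\Pi_4\phi\|_{L^2(\gamma)}^2 .
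\]
\end{enumerate}
\end{lemma}

The three laws are constructed in Appendix~\ref{appB}. Exact matching of sample moments goes back at least to~\cite{Barraquand,Pham}, and random rules that are exact on polynomials are studied in~\cite{Haber,MN}. We give proofs because \eqref{bql} requires equal weights and our integrands are only square integrable.

\section{Theoretical Analysis}
We first reduce the total error to the local errors of the $Y$-rule. We then bound those errors by Hermite seminorms, derive the convergence rates, and examine their sharpness.

\subsection{Analytical Framework and Main Error Estimate}
The standing assumptions are those of~\cite{HJQ}. The data are Borel, and there is $L\ge1$ such that, for all $p$:
\begin{enumerate}
\item[(i)] $\E|X_0|^2\le L$;
\item[(ii)] $\mu_p,\sigma_p,f_p,g_p$ are $L$-Lipschitz in each of the variables $x,y,z$, and bounded by $L$ when these variables vanish;
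\item[(iii)] $\mu_p,\sigma_p,f_p$ are $\frac12$-H\"older in $t$ with constant $L$.
\end{enumerate}
Two further conditions are imposed only where stated:
\begin{enumerate}
\item[(S)] every surrogate $v_i(p,\cdot)$ is $L$-Lipschitz, and $|v_i(p,0)|\le L$;
\item[(E)] $\sigma_p$ is invertible, and $|\mu_p|+|\sigma_p|+|\sigma_p^{-1}|\le L$.
\end{enumerate}
Condition (S) is the surrogate hypothesis of~\cite[Theorem~4.4]{HJQ}. Positive constants $c,C,M_0,h_0$ depend only on $d,T,L$, and we always assume $h\le h_0\le1$ with $h_0$ sufficiently small. As in~\cite{HJQ}, the error is
\[
\cE=\max_{i\le N}\E|Y_{t_i}-v_i(Q_i)|^2+\sum_{i<N}\E\int_{t_i}^{t_{i+1}}|Z_t-\widehat z_i(Q_i)|^2\,dt,
\]
with the nodes and surrogates held fixed. We write
\[
e_i=v_i-y_i,\qquad V_i=[e_{i+1}]_{i,1}^2,\qquad \Sigma=\sum_{i<N}\sqrt{r_{i,Y}} .
\]

\begin{theorem}[Total error estimate]\label{total}
If $M_Z\ge d+2$, then
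\[
\cE+\sum_{i<N}V_i+h\sum_{i<N}r_{i,Z}\le C\,(h+\cR+\Sigma^2).
\]
\end{theorem}

\begin{proof}
The infimum of a risk is at most its mean under any law of the nodes. Lemma~\ref{nodes}(a), integrated over $q$, therefore gives
\begin{equation}\label{rZ}
hr_{i,Z}\le\kappa[v_{i+1}]_{i,2}^2+h\varepsilon_{i,Z}\le2\kappa V_i+2\kappa[y_{i+1}]_{i,2}^2+h\varepsilon_{i,Z}.
\end{equation}
Insert this into Lemma~\ref{onestep} with $\lambda=1/(8+16\kappa)$. We obtain
\begin{equation}\label{step}
\|\bar y_i-y_i\|_i^2+\tfrac78V_i\le(1+Ch)\|e_{i+1}\|_{i+1}^2+[y_{i+1}]_{i,2}^2+h\varepsilon_{i,Z}.
\end{equation}
Moreover, $\|e_i\|_i\le\|\bar y_i-y_i\|_i+\sqrt{r_{i,Y}}+\sqrt{r_{i,\con}}$ and $e_N=0$. By Lemmas~\ref{euler} and~\ref{gronwall},
\[
\max_i\|e_i\|_i^2+\sum_iV_i\le C(h+\cR+\Sigma^2).
\]
Summing \eqref{rZ} gives the same bound for $h\sum_ir_{i,Z}$. Finally, \eqref{pyth} yields $h\|\widehat z_i-z_i\|_i^2\le2V_i+2hr_{i,Z}$, and \eqref{zhang} bounds the remaining discretization error.
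\end{proof}

\subsection{Local Quadrature Errors and Hermite Regularity}
The driver term in $\phi_{i,q}$ differs from a constant by at most $hL|\Pi_1v_{i+1}^q|$. Hence, for $k\ge1$,
\begin{equation}\label{integrand}
\Bigl(\int\|\Pi_k\phi_{i,q}\|_{L^2(\gamma)}^2\,\rho_i(dq)\Bigr)^{1/2}\le[v_{i+1}]_{i,k}+hL[v_{i+1}]_{i,1}.
\end{equation}
Comparison with the rule of Lemma~\ref{nodes}(c) gives, for $M\ge M_1$,
\begin{equation}\label{rY}
\sqrt{r_{i,Y}}\le CM^{-1/2}\bigl([v_{i+1}]_{i,4}+h[v_{i+1}]_{i,1}\bigr)+\sqrt{\varepsilon_{i,Y}} .
\end{equation}
The next proposition controls the fourth-order seminorms.

\begin{proposition}[Hermite regularity]\label{reg}
Let $1\le n\le N$, and let $u_n(p,\cdot)$ be $L$-Lipschitz with $|u_n(p,0)|\le L$. For $j<n$, let
\[
u_j=S_ju_{j+1}+K_j\eta_{j+1},\qquad \eta_{j+1}\in L^2(\rho_{j+1}).
\]
Assume either that all $\eta_j$ vanish or that {\rm(E)} holds, and put $\Lambda=1+h^{-1/2}\sum_j\|\eta_j\|_j$. Then, for every $I\subset\{0,\dots,n-1\}$,
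\begin{equation}\label{regineq}
\sum_{i\in I}[u_{i+1}]_{i,4}\le C\Lambda\Bigl(h\sqrt{|I|}+\sqrt h\sum_{i\in I}(n-i)^{-3/2}\Bigr)+C\sum_j\|\eta_j\|_j .
\end{equation}
In particular, the standing assumptions alone imply $\sum_{i<N}[y_{i+1}]_{i,4}\le C\sqrt h$.
\end{proposition}

The proof is in Appendix~\ref{appC}. It uses the fact that, over a short time, the Euler state depends on the increments mainly through their sum. Averaging over the later increments then damps the high Hermite components in the first one, whether or not $\sigma$ is invertible.

\medskip\noindent\textbf{Remark.}
Zhang's $L^2$ regularity theory~\cite{Zhang} corresponds to $\sum_i[y_{i+1}]_{i,2}^2\le Ch$. By Cauchy--Schwarz, this gives only $\sum_i[y_{i+1}]_{i,4}\le C$. Proposition~\ref{reg} gains a factor $\sqrt h$ under the same assumptions. Related higher-order remainders are estimated in~\cite{NYY} in terms of the Malliavin smoothness of the functional.

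\subsection{Convergence Analysis}
\begin{theorem}[Convergence with learned nodes]\label{main}
There is $M_0$ such that the following hold whenever $M_Z\ge d+2$ and $M\ge M_0$.
\begin{enumerate}
\item[(a)] Under {\rm(S)}, $\ \cE\le C\bigl(h+N/M^4+\cR\bigr)$.
\item[(b)] Under {\rm(E)}, $\ \cE\le C(h+\cR)$.
\item[(c)] If $M\ge M_0N$, then $\cE\le C(h+\cR)$, without {\rm(S)} or {\rm(E)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\cA=\sqrt{h+\cR}$. By Theorem~\ref{total}, it suffices to bound $\Sigma$. Define
\[
\delta_i=v_i-S_iv_{i+1},\qquad \Delta=\sum_i\|\delta_i\|_i,\qquad H=\sum_i[v_{i+1}]_{i,4}.
\]

\emph{Step 1: Reduction to $H$.}
We have $\|\delta_i\|_i\le\sqrt{r_{i,\con}}+\sqrt{r_{i,Y}}+hL\sqrt{r_{i,Z}}$. Cauchy--Schwarz and Theorem~\ref{total} give
\begin{equation}\label{Delta}
\Delta\le C(\cA+\Sigma).
\end{equation}
In the same way, using Lemma~\ref{euler},
\[
h\sum_i[v_{i+1}]_{i,1}\le C\sqrt h\,\Bigl(1+\sum_iV_i\Bigr)^{1/2}\le C(\cA+\Sigma).
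\]
Summing \eqref{rY}, we obtain
\begin{equation}\label{close}
\Sigma\le\cA+CM^{-1/2}(\cA+\Sigma+H).
\end{equation}

\emph{Step 2: Proof of (c).}
By Proposition~\ref{reg} and Theorem~\ref{total},
\[
H\le\sum_i[y_{i+1}]_{i,4}+\sum_i\sqrt{V_i}\le C\sqrt N(\cA+\Sigma).
\]
If $M\ge M_0N$ with $M_0$ large, the coefficient of $\Sigma$ on the right of \eqref{close} is at most $1/2$. Thus $\Sigma\le C\cA$.

\emph{Step 3: Proof of (b).}
Define recursively $u_N=g$, $\eta_j=v_j-u_j$ and $u_j=S_ju_{j+1}+K_j\eta_{j+1}$. Then $\eta_N=0$ and
\[
\eta_j=\delta_j+h\bigl[F_j(v_{j+1},D_jv_{j+1})-F_j(u_{j+1},D_ju_{j+1})\bigr].
\]
By \eqref{pyth}, $\|\eta_j\|_j\le\|\delta_j\|_j+L(h+\sqrt h)\|\eta_{j+1}\|_{j+1}$, so $\sum_j\|\eta_j\|_j\le2\Delta$. Proposition~\ref{reg} now gives
\[
H\le\sum_i[u_{i+1}]_{i,4}+\sum_j\|\eta_j\|_j\le C(\sqrt h+\Delta).
\]
For $M_0$ large, \eqref{Delta} and \eqref{close} imply $\Sigma\le C\cA$.

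\emph{Step 4: Proof of (a).}
Fix an integer $1\le\ell\le N$. The blocks
\[
I_k=\{i\ge0:\ k\ell<N-i\le(k+1)\ell\},\qquad k\ge0,
\]
partition $\{0,\dots,N-1\}$, and at most $2N/\ell$ of them are nonempty. For these blocks, put $n_0=N$ and $n_k=N-(k-1)\ell$ for $k\ge1$. Restart the exact recursion from the surrogate at level $n_k$:
\[
u^k_{n_k}=v_{n_k},\qquad u_j^k=S_ju_{j+1}^k .
\]
The window $I_k'=\{j\ge0:n_k-2\ell\le j<n_k\}$ contains $I_k$. Apply Lemma~\ref{onestep} with $z=D_jv_{j+1}$ and $\lambda=1/2$, and then Lemma~\ref{gronwall} on $I_k'$. This gives
\[
\sum_{i\in I_k}[v_{i+1}-u_{i+1}^k]_{i,4}\le\sqrt\ell\,\Bigl(\sum_{i\in I_k}[v_{i+1}-u^k_{i+1}]_{i,1}^2\Bigr)^{1/2}\le C\sqrt\ell\sum_{j\in I_k'}\|\delta_j\|_j .
\]
Each $j$ lies in at most three windows. By (S), Proposition~\ref{reg} applies to $u^k$. It bounds $\sum_{i\in I_k}[u^k_{i+1}]_{i,4}$ by $C\sqrt h$ for $k=0$. For $k\ge1$ we have $n_k-i>\ell$ on $I_k$, and the bound is $C(h\sqrt\ell+\sqrt{h/\ell})$. Summing over the blocks,
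\begin{equation}\label{Hblock}
H\le C\bigl(\sqrt\ell\,\Delta+\sqrt h+\ell^{-1/2}+\sqrt N\,\ell^{-3/2}\bigr).
\end{equation}

By (c), we may assume $M<M_0N$. Take $\ell=\lfloor M/M_0\rfloor$, so that $M/(2M_0)\le\ell\le M/M_0$. The constants in \eqref{Delta}--\eqref{Hblock} do not depend on $M_0$. For $M_0$ large we can therefore absorb $\Sigma$ in \eqref{close}, and we find
\[
\Sigma\le C\bigl(\cA+M^{-1}+\sqrt N M^{-2}\bigr).
\]
Since $2M^{-1}\le N^{-1/2}+\sqrt NM^{-2}$, assertion (a) follows.
\end{proof}

\noindent\textbf{Remark} (Comparison with~\cite{HJQ})\textbf{.}
In the notation of that paper, its Appendix~B shows that $\varepsilon_{i,\alpha}\le2\varepsilon^{\rm gen}_{i,\alpha}+\delta^{\rm opt}_{i,\alpha}$ and $r_{i,\con}\le(\eta^{\rm app}_{i,\con})^2+2\varepsilon^{\rm gen}_{i,\con}+\delta^{\rm opt}_{i,\con}$. By Cauchy--Schwarz,
\[
\cR\le C\bigl(N^2(\eta^{\rm app}_{\con,N})^2+\cR_{{\rm train},N}\bigr),
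\]
which is $O(1/N)$ under the hypotheses of \cite[Theorem~4.4]{HJQ}. Part (a) thus proves that theorem, for large $N$, with $M\ge c_M\sqrt N$ in place of $M\ge c_MN^2$, for any fixed $c_M>0$.

\medskip
When the $Y$-nodes are random and unbiased, their errors add in mean square, and the fourth-order estimate is not needed.

\begin{theorem}[Convergence with random nodes]\label{random}
Let $M_Z\ge d+2$ and $M\ge3$. At each level, draw the $Z$-nodes from Lemma~\ref{nodes}(a) and the $Y$-nodes from Lemma~\ref{nodes}(b), independently of each other and of everything computed earlier. Then, without {\rm(S)} or {\rm(E)},
\begin{equation}\label{randombound}
\bE\,\cE\le Ch+C\Bigl(\sum_{i<N}\sqrt{\bE\,r_{i,\con}}\Bigr)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Assume that the right side is finite. By Lemma~\ref{nodes}(a), inequalities \eqref{rZ} and \eqref{step} hold after applying $\bE$, with the term $h\varepsilon_{i,Z}$ omitted. Conditionally on $v_{i+1}$ and $\widehat z_i$, the function $\widehat y_i$ has mean $\bar y_i$. Hence
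\[
\bE\|\widehat y_i-y_i\|_i^2=\bE\|\bar y_i-y_i\|_i^2+\bE\,r_{i,Y}.
\]
Put $a_i=[y_{i+1}]_{i,2}+hL[y_{i+1}]_{i,1}$. Lemma~\ref{nodes}(b), inequality \eqref{integrand} and Young's inequality give, for small $h$,
\[
\bE\,r_{i,Y}\le\tfrac12\bE\bigl(a_i+(1+hL)\sqrt{V_i}\bigr)^2\le\tfrac34\bE V_i+Ca_i^2 .
\]
Consequently,
\[
\bE\|\widehat y_i-y_i\|_i^2+\tfrac18\bE V_i\le(1+Ch)\,\bE\|e_{i+1}\|_{i+1}^2+Ca_i^2 .
\]
All these expectations are finite by backward induction, and $\sum_ia_i^2\le Ch$ by Lemma~\ref{euler}. Apply Lemma~\ref{gronwall} with $x_i^2=\bE\|e_i\|_i^2$ and $s_i^2=\bE r_{i,\con}$, and conclude as in Theorem~\ref{total}.
\end{proof}

For $M_Z\ge2d+5$, the dimension enters the constant in \eqref{randombound} only through Appendix~\ref{appA1}, which concerns the Euler scheme with exact expectations.

\subsection{Sharpness of the Node Counts}
\begin{theorem}[Lower bound for learned nodes]\label{lower}
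Fix $d$ and $T$. Let $N$ be large, let $M$ be even, and let $1\le n\le N/4$ be an integer. There are a problem satisfying {\rm(i)--(iii)} and a run of \eqref{bql} such that, for all $i$,
\[
\varepsilon_{i,Y}=0,\qquad \varepsilon_{i,Z}\le h,\qquad r_{i,\con}\le4h^3,\qquad
|v_i|+\operatorname{Lip}_x(v_i)\le C\bigl(1+n\sqrt h\,M^{1/d}\bigr),
\]
and nevertheless $\cE\ge c\,nh/M$. Here $L$, $c$, $C$ and the threshold for $N$ depend only on $d$ and $T$.
\end{theorem}

In these examples $\cR\le Ch$. The choice $n=\lfloor N/4\rfloor$ gives $\cE\ge c/M$, so the order $N$ in Theorem~\ref{main}(c) is optimal in every dimension. For $M\le\sqrt N$, the choice $n=\lceil\sqrt N M^{-1/d}\rceil$ satisfies (S) with a fixed constant and gives
\[
\cE\ge c\,h\,\sqrt N\,M^{-1-1/d}.
\]
Under (S), a uniform bound $\cE\le Ch$ therefore requires $M\ge cN^{d/(2d+2)}$. This exponent tends to $1/2$ as $d\to\infty$. The examples depend on $N$, and their surrogates are chosen unfavourably within the permitted accuracy. They limit what the hypotheses can imply, and make no claim about a particular network architecture.

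\begin{proposition}[Lower bound for the $Z$-nodes]\label{lowerZ}
There is a problem satisfying {\rm(i)--(iii)} with the following properties. If $M_Z\le d$ and $v_i=\widehat y_i$ for all $i$, then $\cE\ge c$ for every choice of nodes. If $M_Z=d+1$, then no choice of node laws made without reference to the surrogates gives \eqref{randombound} for all surrogates and all large $N$.
\end{proposition}

Both results are proved in Appendix~\ref{appD}.

\section{Conclusion}
The convergence theorem for BQL remains true with $\sqrt N$ learned nodes in place of $N^2$, and no smaller power works in all dimensions. Bounded elliptic coefficients, or unbiased random nodes, remove the dependence on $N$ altogether. For a fixed dimension under (S), the optimal exponent lies between $d/(2d+2)$ and $1/2$, and we have not determined it. As in~\cite{HJQ}, the accuracy of training enters as a hypothesis. We do not analyze the optimizer or the dependence of $M_0$ on $d$.

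\appendix
\section{Time Discretization and Backward Stability}
\subsection{Time-discretization estimate}\label{appA1}
We use the following known results~\cite{Zhang,BZ}. They extend to a random parameter by conditioning on $(P,X_0)$; see \cite[Appendix~A.1]{HJQ}. Under (i)--(iii),
\begin{equation}\label{zhang}
\max_{i\le N}\|Y_{t_i}-y_i(Q_i)\|^2+\sum_{i<N}\int_{t_i}^{t_{i+1}}\|Z_t-z_i(Q_i)\|^2\,dt\le Ch .
\end{equation}
Moreover, $\int_0^T\|Z_t\|^2dt\le C$, and $\|\mathcal X_t-X_i\|+\|Y_t-Y_{t_i}\|\le C\sqrt h$ for $t\in[t_i,t_{i+1}]$.

\begin{lemma}\label{euler}
We have $\sum_i[y_{i+1}]_{i,2}^2\le Ch$ and $\sum_i[y_{i+1}]_{i,1}^2\le C$.
\end{lemma}

\begin{proof}
Let $R_i=(\Pi_2y_{i+1}^{Q_i})(\zeta_i)$ and $\bar f_i=F_i(y_{i+1},z_i)(Q_i)$. The $R_i$ are martingale differences with norms $[y_{i+1}]_{i,2}$, and
\[
y_{i+1}(Q_{i+1})=y_i(Q_i)-h\bar f_i+\sqrt h\,z_i(Q_i)\cdot\zeta_i+R_i .
\]
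For $t\in[t_i,t_{i+1})$, comparison with $f_P(t_i,X_i,y_i(Q_i),z_i(Q_i))$ gives
\[
\|\bar f_i-f_P(t,\mathcal X_t,Y_t,Z_t)\|\le C\sqrt h+L\|Z_t-z_i(Q_i)\|.
\]
Sum the identity over $i$ and subtract the BSDE on $[0,T]$. By \eqref{zhang}, the differences of the endpoint values, of the drivers and of the stochastic integrals all have norm at most $C\sqrt h$. Thus $\|\sum_iR_i\|^2\le Ch$, which is the first bound. The second follows from \eqref{pyth} and $h\sum_i\|z_i\|_i^2\le C$.
\end{proof}

\subsection{One-step estimate and summation}
The next lemma is the usual energy estimate (compare \cite[Appendix~A.2]{HJQ}), with an arbitrarily small coefficient on the $Z$-error.

\begin{lemma}\label{onestep}
Let $u,v\in L^2(\rho_{i+1})$, $e=v-u$, $z\in L^2(\rho_i;\R^d)$ and $0<\lambda\le1$. If $h\le\lambda/(6L^2)$, then
\[
\|K_iv+hF_i(v,z)-S_iu\|_i^2+(1-\lambda)[e]_{i,1}^2\le(1+C_\lambda h)\|e\|_{i+1}^2+\lambda h\|z-D_iv\|_i^2 ,
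\]
where $C_\lambda=1+6L^2/\lambda$.
\end{lemma}

\begin{proof}
The function in the first norm is $K_ie+hb$, where, by \eqref{pyth},
\[
h\|b\|_i^2\le3L^2\bigl(h\|e\|_{i+1}^2+[e]_{i,1}^2+h\|z-D_iv\|_i^2\bigr).
\]
By Young's inequality and \eqref{pyth}, its squared norm is at most
\[
(1+\beta h)\bigl(\|e\|_{i+1}^2-[e]_{i,1}^2\bigr)+(h+\beta^{-1})h\|b\|_i^2 .
\]
Take $\beta=6L^2/\lambda$.
\end{proof}

\begin{lemma}\label{gronwall}
Let $0\le k<n\le N$. Suppose that nonnegative numbers satisfy $x_i\le\tilde x_i+s_i$ and $\tilde x_i^2+b_i\le(1+C_0h)x_{i+1}^2+a_i$ for $k\le i<n$. Then
\[
\max_ix_i^2+\sum_ib_i\le C(C_0,T)\Bigl(x_n^2+\sum_ia_i+\Bigl(\sum_is_i\Bigr)^2\Bigr).
\]
\end{lemma}

\begin{proof}
The first hypothesis implies $x_i^2\le\tilde x_i^2+2x_is_i$. Insert the second, multiply by $(1+C_0h)^i$, and sum from an arbitrary index to $n-1$. The left side of the claim is then at most $C(x_n^2+\sum_ia_i+\max_ix_i\sum_is_i)$. Young's inequality absorbs the maximum.
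\end{proof}

\section{Construction of the Random Rules}\label{appB}
We prove Lemma~\ref{nodes}. We use the following fact~\cite[Chapter~7]{Eaton}. If $k+d\le n$, a $k\times d$ block $x$ of a Haar orthogonal $n\times n$ matrix has density proportional to $\det(I_k-xx^\top)^{(n-k-d-1)/2}$ on $\{xx^\top<I_k\}$. In particular, $\sqrt n$ times the first $d$ coordinates of a uniform unit vector in $\R^n$ has density
\[
\pi_n(\theta)=\frac{\Gamma(n/2)}{(n\pi)^{d/2}\,\Gamma((n-d)/2)}\Bigl(1-\frac{|\theta|^2}n\Bigr)^{(n-d-2)/2},\qquad|\theta|^2<n .
\]
For $n\ge d+3$, its ratio to the Gaussian density is largest at $|\theta|^2=d+2$. With $a=n/2$ and $b=(n-d-2)/2$, that maximum is
\begin{equation}\label{ratio}
\frac{\Gamma(a+1)(e/a)^a}{\Gamma(b+1)(e/b)^b}\le\sqrt{\frac ab}=\sqrt{\frac n{n-d-2}},
\end{equation}
because the remainder in Stirling's formula is decreasing.

\paragraph{Rule (a).}
Let the columns of $U\in\R^{M\times d}$ be a uniformly distributed orthonormal frame orthogonal to $(1,\dots,1)$. Let the $\xi_m$ be the rows of $\sqrt M\,U$. Then $\sum_m\xi_m=0$ and $\frac1M\sum_m\xi_m\xi_m^\top=I_d$, and each node has density $\pi_{M-1}$. For $M\ge d+4$, \eqref{ratio} shows that the law of each node is at most $\kappa\gamma$, with
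\[
\kappa=\sqrt{(M-1)/(M-d-3)}\le\sqrt{d+3}.
\]
This is at most $\sqrt2$ when $M\ge2d+5$. For $M\in\{d+2,d+3\}$, condition on $\max_m|\xi_m|^2\le M-1-\epsilon$, where $\epsilon=\epsilon(d)>0$ is small enough for this event to have positive probability. The nodes then have bounded densities with compact support, so their laws are again at most $\kappa(d)\gamma$.

The error in (a) vanishes for affine $\phi$, so it equals $\frac1M\sum_m(\Pi_2\phi)(\xi_m)\xi_m$. By Bessel's inequality, its square is at most $\frac1M\sum_m|\Pi_2\phi(\xi_m)|^2$. Taking expectations proves (a).

\paragraph{Rule (b).}
Center $M$ independent standard Gaussian vectors at their sample mean, and multiply them by $\sqrt{M/(M-1)}$. The resulting nodes are standard Gaussian, with pairwise correlation $\varrho=-1/(M-1)$. The variance of the average is
\[
\frac1M\sum_{k\ge1}\bigl(1+(M-1)\varrho^k\bigr)\|\sH_k\phi\|_{L^2(\gamma)}^2 .
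\]
The bracket vanishes for $k=1$ and is at most $M/(M-1)$ for $k\ge2$. This proves (b).

\paragraph{Rule (c).}
First let $M=2n$ with $n$ large. Let $\theta_1,\dots,\theta_n$ be the rows of $\sqrt n\,U$, where $U$ consists of $d$ columns of a Haar orthogonal $n\times n$ matrix. The nodes $\pm\theta_m$ integrate polynomials of degree at most three exactly. We may therefore replace $\phi$ by the even part of $\Pi_4\phi$, which has mean zero. It then suffices to show
\begin{equation}\label{pair}
\bE\,\phi(\theta_1)^2\le C\|\phi\|_{L^2(\gamma)}^2,\qquad|\bE\,\phi(\theta_1)\phi(\theta_2)|\le\frac Cn\|\phi\|_{L^2(\gamma)}^2 .
\end{equation}
The first bound follows from \eqref{ratio}. View $(\theta_1,\theta_2)$ as a $2\times d$ matrix $x$. Its density relative to $\gamma\otimes\gamma$ is $c_n\omega(s_1)\omega(s_2)$, where $s_1,s_2$ are the eigenvalues of $xx^\top$ and
\[
\omega(s)=(1-s/n)_+^{(n-d-3)/2}e^{s/2}.
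\]
The maximum of $\omega$ is attained at $s=d+3$ and is at most $e^{(d+3)^2/(2n)}$. For $s\le n/2$ we have $\omega(s)\ge e^{-s^2/(2n)}$. Hence $|\omega(s)-1|\le C(1+s^2)/n$ for all $s\ge0$, and so
\[
|\omega(s_1)\omega(s_2)-1|\le C(1+|x|^4)/n .
\]
Integration gives $c_n=1+O(1/n)$. The relative density is thus within $C/n$ of $1$ in $L^2(\gamma\otimes\gamma)$, and Cauchy--Schwarz gives the second bound in \eqref{pair}.

For odd $M$, let $\mathbf e_k$ be the coordinate vectors and put
\[
A=\{\mathbf e_1,5\mathbf e_1,-7\mathbf e_1,-8\mathbf e_1,9\mathbf e_1\}\cup\{\pm\sqrt{110}\,\mathbf e_k:2\le k\le d\},\qquad
A'=\{\pm\sqrt{110}\,\mathbf e_k:1\le k\le d\}.
\]
Each set has vanishing first and third moments and satisfies $\sum xx^\top=220I_d$. Let $O$ be Haar orthogonal, let $\tau$ be independent and uniform on $[\pi/6,\pi/3]$, and let $m_0=4d+3$. The $m_0$ nodes
\[
\sqrt{m_0/220}\;O\bigl((\cos\tau)A\cup(\sin\tau)A'\bigr)
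\]
form a rule of degree three, and each has a bounded density with compact support. Add them to the even rule with $M-m_0$ nodes. Their contribution to the root-mean-square error is at most $C\|\Pi_4\phi\|_{L^2(\gamma)}/M$. This proves (c). \qed

\section{Hermite Regularity of the Backward Recursion}\label{appC}
\subsection{A Gaussian comparison inequality}
\begin{lemma}\label{gauss}
Let $a,b$ be independent standard Gaussian vectors in $\R^d$. Let $\Psi(a,b)$ and its gradient be square integrable, and put $B=\nabla_a\Psi-\nabla_b\Psi$. Define
\[
\tilde\phi(\theta)=\E[\Psi\mid a=\theta],\qquad\phi(\theta)=\E[\Psi\mid a+b=\sqrt2\,\theta],\qquad\chi=\tilde\phi-\sT_{1/\sqrt2}\,\phi .
\]
Then
\[
\|\chi\|_{L^2}\le C\Bigl\|\frac B{1+|a|+|b|}\Bigr\|_{L^2},\qquad
\|\Pi_4\sT_{1/\sqrt m}\,\chi\|_{L^2}\le Cm^{-2}\|B\|_{L^{3/2}}\quad(m\ge2).
\]
\end{lemma}

\begin{proof}
By density, assume that $\Psi$ is a polynomial. Consider the $d\times2d$ matrices $A=(I,0)$ and $A'=\frac12(I,I)$, whose operator norms are $1$ and $2^{-1/2}$. We have $\sH_0\chi=0$, and for $k\ge1$,
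\[
\E\nabla^k\chi=(A^{\otimes k}-A'^{\otimes k})\E\nabla^k\Psi
=\sum_{j=0}^{k-1}\bigl(A^{\otimes(k-1-j)}\otimes(A-A')\otimes A'^{\otimes j}\bigr)\E\nabla^k\Psi .
\]
Since $(A-A')\nabla\Psi=B/2$, the norm of this tensor is at most
\[
\tfrac12\sum_{j\ge0}2^{-j/2}|\E\nabla^{k-1}B|\le\sqrt3\,|\E\nabla^{k-1}B|.
\]
By \eqref{H1},
\begin{equation}\label{chaos}
\|\sH_k\chi\|_{L^2}^2\le\frac3k\|\sH_{k-1}B\|_{L^2}^2 .
\end{equation}
Put $\varphi=\sum_k\sH_kB/(k+1)$ and $s^2=\E[B\cdot\varphi]=\sum_k(k+1)\|\sH_k\varphi\|_{L^2}^2$. Then $\|\chi\|_{L^2}^2\le3s^2$. Cauchy--Schwarz and \eqref{H2} give $s^2\le Cs\,\|B/(1+|a|+|b|)\|_{L^2}$, which proves the first inequality. For $m\ge2$ and $k\ge4$, we have $m^{-k}\le8m^{-4}2^{-(k-1)}$. The second inequality now follows from \eqref{chaos} and \eqref{H3}.
\end{proof}

\subsection{Proof of Proposition~\ref{reg}}
\emph{Step 1: Reduction to smooth data.}
For fixed $N$, both sides of \eqref{regineq} are continuous in the functions $\eta_j\in L^2(\rho_j)$. We may thus take these functions smooth and compactly supported. Next mollify $\mu,\sigma,f,u_n$ in $(x,y,z)$. For a small mollification radius, the assumptions persist with a fixed larger $L$.

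By backward induction, the corresponding functions $u_j$ converge uniformly as the radius tends to zero, and their Lipschitz constants in $x$ remain bounded for fixed $N$. The Euler states converge in $L^2$. Hence the variables $u_j(Q_j)$ and $\eta_j(Q_j)$ converge in $L^2$. Now $[u_{i+1}]_{i,4}$ is the norm of a fixed orthogonal projection of $u_{i+1}(Q_{i+1})$, namely $\Pi_4$ acting on $\zeta_i$. So \eqref{regineq} passes to the limit. We may therefore assume that all functions are $C^1$ in $(x,y,z)$ with bounded derivatives.

We suppress the parameter and write
\begin{gather*}
\mu_j=\mu(t_j,X_j),\qquad\sigma_j=\sigma(t_j,X_j),\qquad J_j=\partial X_{j+1}/\partial X_j,\qquad w_j=1+\max_{k\le j}(|\mu_k|+|\sigma_k|),\\
U_j=u_j(Q_j),\qquad G_j=\nabla_xu_j(Q_j),\qquad\psi_j=K_j\eta_{j+1}(Q_j),\qquad\psi_j'=\nabla_xK_j\eta_{j+1}(Q_j).
\end{gather*}
Gradients are row vectors. We have $\|w_N\|\le C$ and $\|\psi_j\|\le\|\eta_{j+1}\|_{j+1}$. Under (E), the Euler transition has a Gaussian density. The gradient of its logarithm in the starting point is bounded by $Ch^{-1/2}(1+|\zeta_j|^2)$, so Cauchy--Schwarz gives $\|\psi_j'\|\le Ch^{-1/2}\|\eta_{j+1}\|_{j+1}$. In both cases of the proposition,
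\begin{equation}\label{psi}
\sum_j\|\psi_j\|\le\sqrt h\,\Lambda,\qquad\sum_j\|\psi_j'\|\le C\Lambda .
\end{equation}

\emph{Step 2: Variation of the gradient.}
This step is a discrete form of the gradient estimate behind~\cite{Zhang}; related discrete estimates appear in~\cite{BZ,Adaptive}. Put
\[
\bar G_j^2=\E_j|G_{j+1}|^2,\qquad\Gamma_j^2=\E_j|G_{j+1}-\E_jG_{j+1}|^2 .
\]
Differentiating the recursion gives
\[
G_j-\psi_j'=\E_j[G_{j+1}J_j]+h\E_j[f_x+f_yG_{j+1}J_j]+\sqrt h\,\E_j[f_z]\,\E_j[\zeta_jG_{j+1}J_j].
\]
The matrix $J_j-I$ is the sum of an $\cF_j$-measurable term of size $O(h)$ and a term linear in $\zeta_j$ with $\cF_j$-measurable coefficients of size $O(\sqrt h)$. Since $\E_j\zeta_j=0$, it follows that
\begin{equation}\label{drift}
|G_j-\psi_j'-\E_jG_{j+1}|\le C\bigl(h+h\bar G_j+\sqrt h\,\Gamma_j\bigr).
\end{equation}
Using $|\E_jG_{j+1}|^2=\bar G_j^2-\Gamma_j^2$ and Young's inequality, we get
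\begin{equation}\label{energy}
|G_j-\psi_j'|^2+\tfrac12\Gamma_j^2\le(1+Ch)\bar G_j^2+Ch .
\end{equation}
We claim that
\begin{equation}\label{weighted}
\max_{j\le n}\|w_j(1+|G_j|)\|^2+\sum_{j<n}\|w_j\Gamma_j\|^2\le C\Lambda^2 .
\end{equation}
Under (E), the weights are bounded. The claim follows by taking expectations in \eqref{energy} and using Lemma~\ref{gronwall} and \eqref{psi}. If all $\eta_j$ vanish, backward induction in \eqref{energy} gives $|G_j|\le C$, and summation gives $\E_k\sum_{j\ge k}\Gamma_j^2\le C$. The weights are adapted and nondecreasing, so, with $w_{-1}=0$,
\[
\sum_j\E[w_j^2\Gamma_j^2]=\sum_k\E\Bigl[(w_k^2-w_{k-1}^2)\,\E_k\sum_{j\ge k}\Gamma_j^2\Bigr]\le C\E w_N^2\le C .
\]
This proves \eqref{weighted}.

Let $d_j=G_j-\E_jG_{j+1}$. By \eqref{psi}, \eqref{drift} and \eqref{weighted}, $\sum_j\|w_jd_j\|\le C\Lambda$. Put $\beta_{i,k}=\|w_i(G_{i+k}-G_i)\|$ for $i+k\le n$, and $\beta_{i,k}=0$ otherwise. Separating the martingale increments from the $d_j$ gives
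\[
\beta_{i,k}^2\le2\sum_{j=i}^{i+k-1}\|w_j\Gamma_j\|^2+C\Lambda\sum_{j=i}^{i+k-1}\|w_jd_j\|\qquad(i+k\le n).
\]
Thus $\sum_i\beta_{i,k}^2\le Ck\Lambda^2$, and by Cauchy--Schwarz,
\begin{equation}\label{beta}
\sum_{i\in I}\beta_{i,k}\le C\Lambda\sqrt{k|I|}.
\end{equation}

\emph{Step 3: Short-time estimates.}
Let $i\le j\le i+m\le n$. By the Burkholder and Gronwall inequalities, the $L^6$ norms of $X_j-X_i$, $\mu_j-\mu_i$ and $\sigma_j-\sigma_i$, conditional on $\cF_i$, are at most $C\sqrt{mh}\,w_i$. For $j<i+m$, the same inequalities bound the $L^6$ norm of $J_{i+m-1}\cdots J_{j+1}-I$, conditional on $\cF_{j+1}$, by $C\sqrt{mh}$. Since $\partial_{\zeta_j}X_{i+m}=\sqrt h\,J_{i+m-1}\cdots J_{j+1}\sigma_j$, we obtain
\begin{equation}\label{flow}
\bigl(\E_i|\partial_{\zeta_j}X_{i+m}-\sqrt h\,\sigma_i|^6\bigr)^{1/6}\le Ch\sqrt m\,w_i .
\end{equation}

Gaussian integration by parts shows that $\bar Z_j:=D_ju_{j+1}(Q_j)$ equals $\E_j[G_{j+1}]\sigma_j$, viewed as a row vector. The recursion reads
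\[
U_j=\E_jU_{j+1}+h\bar f_j+\psi_j,\qquad\bar f_j=\E_jf(t_j,X_j,U_{j+1},\bar Z_j).
\]
By \eqref{weighted}, $\|\bar Z_j\|\le C\Lambda$. Gronwall's inequality and \eqref{psi} then give $\|U_j\|+\|\bar f_j\|\le C\Lambda$. The Poincar\'e inequality gives $\|U_{j+1}-\E_jU_{j+1}\|\le\sqrt h\,\|G_{j+1}\sigma_j\|\le C\sqrt h\,\Lambda$. Hence $\|U_{i+m}-U_i\|\le C\Lambda\sqrt{mh}$.

In each case of the proposition, either $G$ or $\sigma$ is bounded. Therefore
\[
|\bar Z_j-G_i\sigma_i|\le C(1+|G_i|)|\sigma_j-\sigma_i|+Cw_i|\E_j(G_{j+1}-G_i)| .
\]
For $i\le j<i+m$, the $\cF_i$-measurable variable $c_{i,j}=f(t_j,X_i,U_i,G_i\sigma_i)+G_i\mu_i$ consequently satisfies
\begin{equation}\label{freeze}
\|\bar f_j+G_i\mu_j-c_{i,j}\|\le C\bigl(\Lambda\sqrt{mh}+\beta_{i,j+1-i}\bigr).
\end{equation}

\emph{Step 4: Doubling the time horizon.}
Fix $i<n$. For $1\le m\le n-i$, define
\begin{gather*}
A_m=U_{i+m}-U_i-G_i(X_{i+m}-X_i),\\
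\phi_m(\theta)=\E_i\Bigl[A_m\Bigm|m^{-1/2}\sum_{j=i}^{i+m-1}\zeta_j=\theta\Bigr],\qquad
\Theta_m=\Pi_4\sT_{1/\sqrt m}\,\phi_m .
\end{gather*}
Each $\Theta_m$ is an $\cF_i$-measurable element of $L^2(\gamma)$. We write $\|\cdot\|$ also for the norm of $L^2(\mathbb P\otimes\gamma)$. As $X_{i+1}$ is affine in $\zeta_i$, and by Step~3,
\begin{equation}\label{ends}
\|\Theta_1\|=[u_{i+1}]_{i,4},\qquad\|\Theta_m\|\le m^{-2}\|A_m\|\le C\Lambda\sqrt h\,m^{-3/2}.
\end{equation}

Suppose that $2m\le n-i$. Let $a$ and $b$ be the normalized sums of the first $m$ and the last $m$ of $\zeta_i,\dots,\zeta_{i+2m-1}$. Conditionally on $\cF_i$, apply Lemma~\ref{gauss} to $\Psi(a,b)=\E_i[A_{2m}\mid a,b]$. The function $\phi$ of that lemma is $\phi_{2m}$, and so
\begin{equation}\label{split}
\Theta_m-\Theta_{2m}=\Pi_4\sT_{1/\sqrt m}\,\chi+\Pi_4\sT_{1/\sqrt m}(\phi_m-\tilde\phi).
\end{equation}
By the chain rule,
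\[
B=\E_i\bigl[(G_{i+2m}-G_i)\,\Xi\bigm|a,b\bigr],\qquad
\Xi=m^{-1/2}\sum_{j=i}^{i+m-1}(\partial_{\zeta_j}-\partial_{\zeta_{j+m}})X_{i+2m}.
\]
The leading terms $\sqrt h\,\sigma_i$ cancel in $\Xi$, so \eqref{flow} gives $(\E_i|\Xi|^6)^{1/6}\le Cmh\,w_i$. For $m\ge2$, use H\"older's inequality with $\frac12+\frac16=\frac23$ and the second bound of Lemma~\ref{gauss}. For $m=1$, use the first bound together with
\[
|\Xi|=\sqrt h\,|J_{i+1}\sigma_i-\sigma_{i+1}|\le Ch\,w_i(1+|\zeta_i|+|\zeta_{i+1}|).
\]
In both cases, the first term in \eqref{split} has norm at most $Cm^{-1}h\,\beta_{i,2m}$.

For the second term, conditioning first on $\cF_{i+m}$ gives
\[
(\phi_m-\tilde\phi)(a)=\sum_{j=i+m}^{i+2m-1}\E_i\bigl[h\bar f_j+hG_i\mu_j+\psi_j\bigm|a\bigr].
\]
The operator $\Pi_4\sT_{1/\sqrt m}$ has norm $m^{-2}$ and annihilates the $c_{i,j}$. By \eqref{freeze}, we conclude that
\begin{equation}\label{double}
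\|\Theta_m-\Theta_{2m}\|\le\frac{Ch}m\beta_{i,2m}+\frac C{m^2}\sum_{k=m}^{2m-1}\bigl(h\Lambda\sqrt{mh}+h\beta_{i,k+1}+\|\psi_{i+k}\|\bigr).
\end{equation}

\emph{Step 5: Summation.}
Sum \eqref{double} over those $i\in I$ with $2m\le n-i$. By \eqref{beta} and $h|I|\le T$, the result is at most
\[
Cm^{-1/2}\Lambda h\sqrt{|I|}+Cm^{-1}\sum_j\|\psi_j\| .
\]
This is summable over $m=1,2,4,\dots$. For each $i$, telescope from $\Theta_1$ to $\Theta_{m^*}$, where $m^*$ is the largest power of two not exceeding $n-i$. By \eqref{ends}, $\|\Theta_{m^*}\|\le C\Lambda\sqrt h\,(n-i)^{-3/2}$. This proves \eqref{regineq}. \qed

\section{Examples for the Lower Bounds}\label{appD}
In both examples, $X_0=0$, $\mu=0$ and $f=0$.

\subsection{Proof of Theorem~\ref{lower}}
On half of the parameter space, small fitting errors will build up an oscillating function that forces the optimal nodes to be too widely spread. On the other half, these same nodes produce the wrong diffusion coefficient.

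\emph{Step 1: An oscillating random function.}
Let $J=\lfloor1/(4\sqrt h)\rfloor$ and $\omega=J\sqrt h\in[1/8,1/4]$. Divide the torus $\mathbb T=\R^d/(\pi/\omega)\mathbb Z^d$ into $\ell^d$ congruent cubes, indexed by $r$. Choose $C\ell$-Lipschitz functions $b_r:\mathbb T\to[0,1]$, supported in the interior of cube $r$ and equal to $1$ on at least half of its volume. Define
\[
\varphi(\theta)=\cos(\omega\theta_1+\alpha)\sum_r\epsilon_rb_r(\theta+U),
\]
where $\alpha\in[0,2\pi)$, $U\in\mathbb T$ and the signs $\epsilon_r$ are independent and uniform. The law of $\varphi$ is translation invariant, $|\varphi|\le1$, and $\varphi(\theta+(\pi/\omega)\mathbf e_1)=-\varphi(\theta)$. For a probability measure $\nu$ on $\R^d$,
\begin{equation}\label{isometry}
\E\Bigl|\int\varphi\,d\nu\Bigr|^2=\frac12\E\sum_r\Bigl|\int e^{\ii\omega\theta_1}b_r(\theta+U)\,\nu(d\theta)\Bigr|^2 .
\end{equation}
The image of $\gamma$ on $\mathbb T$ has a bounded density. For $\nu=\gamma$, the quantity \eqref{isometry} is therefore at most $C\ell^{-d}$. Choose $\ell\le CM^{1/d}$ so that it is at most $1/(100M)$.

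For a node set $\xi$, put
\[
\mathcal D(\xi)=\E\Bigl|\frac1M\sum_m\varphi(\xi_m)-\int\varphi\,d\gamma\Bigr|^2,\qquad
\chi(\xi)=\frac1M\sum_me^{\ii\sqrt h\,\xi_{m,1}} .
\]
Let $\xi^*$ have half of its nodes at each of the points $\pm\frac\pi{2\omega}\mathbf e_1$. The values of $\varphi$ at these points cancel, and $\chi(\xi^*)=\cos(\pi\sqrt h/(2\omega))$. Thus
\begin{equation}\label{special}
\mathcal D(\xi^*)\le\frac1{100M},\qquad|\chi(\xi^*)-e^{-h/2}|\le80h .
\end{equation}
We claim that
\begin{equation}\label{concentrated}
|\chi(\xi)|\ge1-h\quad\Longrightarrow\quad\mathcal D(\xi)\ge\frac1{10M}.
\end{equation}
Let $\beta=\arg\chi(\xi)$ and $d_m=1-\cos(\omega\xi_{m,1}-J\beta)$. Since $1-\cos(Js)\le J^2(1-\cos s)$, we have $\sum_md_m\le J^2hM\le M/16$. Let $n_r$ count the indices $m$ with $b_r(\xi_m+U)=1$, and put
\[
n_r'=\sum_md_mb_r(\xi_m+U),\qquad s_r=\sum_m(1-d_m)b_r(\xi_m+U)\ge n_r-n_r'.
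\]
Then $s_r^2\ge n_r-2n_r'$. This is trivial if $n_r=0$, and follows from $s_r^2\ge2s_r-1$ otherwise. Hence $\E\sum_rs_r^2\ge M/2-M/8$. For the empirical measure of $\xi$, the $r$th integral in \eqref{isometry}, multiplied by $e^{-\ii J\beta}$, has real part $s_r/M$. So \eqref{isometry} is at least $3/(16M)$. As $(\sqrt3/4-1/10)^2>1/10$, the triangle inequality proves \eqref{concentrated}.

\emph{Step 2: The problem and the surrogates.}
The parameter consists of $(\alpha,U,\epsilon)$ and an independent label $k$. With probability $1/2$ the label is $*$. In that case,
\[
\sigma=I_d,\qquad g(x)=\lambda\cos(x_1+\alpha),\qquad\lambda^2=10^{-5}nh/M,
\]
and we take $v_i=\widehat y_i$ at every level.

Otherwise, $k$ is uniform on $\{0,\dots,n-1\}$. Call $i$ active if $i\equiv k\pmod n$. Let $g=0$ and
\[
\sigma(t)=\bigl(h-\operatorname{dist}(t,\{t_i:i\text{ active}\})\bigr)_+^{1/2}I_d .
\]
Assumptions (i)--(iii) hold with $L=L(d,T)$. An active Euler step maps $x$ to $x+h\theta$. Every other step leaves $x$ fixed, so that $\widehat y_i=v_{i+1}$ there.

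Put $\varphi_h(x)=nh^{3/2}\varphi(x/h)$. Set $v_i=0$ above the largest active index in $\{0,\dots,N-1\}$. For each active $i\le N-1$, set
\[
v_{i-j}=\widehat y_i+\frac{j+1}n(\varphi_h-\widehat y_i),\qquad0\le j\le\min(n-1,i).
\]
All these functions are convex combinations of zero and translates of $\varphi_h$. They are therefore bounded by $nh^{3/2}$ and are $Cn\sqrt h\,M^{1/d}$-Lipschitz. Also $|v_i-\widehat y_i|\le2h^{3/2}$ at every level. Finally, $v_{i+1}=\varphi_h$ whenever $i<N-n$ is active.

\emph{Step 3: The optimal nodes.}
On $\{k=*\}$ we have $v_i=\lambda\operatorname{Re}(c_ie^{\ii(x_1+\alpha)})$. Here $c_N=1$ and $c_i=c_{i+1}\chi(\xi^i)$, where $\xi^i$ is the set of $Y$-nodes at level $i$. In particular $|c_i|\le1$. Given $k$, the state $X_i$ is independent of $\varphi$. By translation invariance, the $Y$-risk of a node set $\xi$ at a level $i<N-n$ is
\[
\frac{\lambda^2}4|c_{i+1}|^2\,|\chi(\xi)-e^{-h/2}|^2+\frac{nh^3}2\mathcal D(\xi).
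\]
At the remaining levels the second term is absent. The risk is continuous and $2\pi/\sqrt h$-periodic in each coordinate, so we can choose $\xi^i$ to be an exact minimizer. The $Z$-nodes do not affect $v_i$, and we choose them with $\varepsilon_{i,Z}\le h$.

By \eqref{special}, the risk of $\xi^*$ is at most $0.021\,nh^3/M$. For $i<N-n$, by \eqref{concentrated}, every $\xi$ with $|\chi(\xi)|\ge1-h$ has risk at least $0.05\,nh^3/M$. Hence $|\chi(\xi^i)|<1-h$ at these levels, and $|c_0|\le(1-h)^{N-n}\le e^{-3T/4}$. The exact solution on $\{k=*\}$ is $Y_0=\lambda e^{-T/2}\cos\alpha$. Therefore
\[
\cE\ge\frac{\lambda^2}4\bigl(e^{-T/2}-e^{-3T/4}\bigr)^2=c\,\frac{nh}M .
\]
This proves the theorem. \qed

\subsection{Proof of Proposition~\ref{lowerZ}}
With probability $1/2$, take $\sigma=I_d$ and $g(x)=a_0+a\cdot x$, where the $d+1$ coefficients are independent random signs. Otherwise, take $g=0$ and $\sigma(t)=(t-s)_+I_d$, where $s$ is uniform on $[0,T]$.

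First let $v_i=\widehat y_i$ for all $i$. On the first half of the parameter space, $Z=a$ and $v_{i+1}=a_0+a\cdot(x+b)$, where $b\in\R^d$ depends only on $i$ and the nodes. Let $\bar\xi$ and $\mathsf C$ be the mean and the second-moment matrix of the $Z$-nodes at level $i$. Then
\[
\widehat z_i=h^{-1/2}\bar\xi\,\bigl(a_0+a\cdot(x+b)\bigr)+\mathsf Ca .
\]
Conditionally on this half, the squared $Y$-error at $t_{i+1}$ and the squared $Z$-error at $t_i$ have total mean at least
\[
B_i=|b|^2+h^{-1}|\bar\xi|^2+|\mathsf C-I_d+h^{-1/2}\bar\xi b^\top|^2 .
\]
Thus $\frac1N\sum_iB_i\le C\cE$. Let $A$ be the $M_Z\times(d+1)$ matrix with rows $M_Z^{-1/2}(1,\xi_m^\top)$. If $B_i\le1$, then $|\bar\xi|\le\sqrt{B_i}$ and $|\mathsf C-I_d|\le2\sqrt{B_i}$, so
\[
\|A^\top A-I\|_{\rm op}\le3\sqrt{B_i}.
\]
If $M_Z\le d$, the matrix $A^\top A$ is singular. Hence $B_i\ge1/9$ for every $i$, and $\cE\ge c$. This quantifies the familiar fact that a centered isotropic law has at least $d+1$ atoms; see \cite[Proposition~2.6]{Tanaka}.

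Now let $M_Z=d+1$, and suppose that \eqref{randombound} holds for all surrogates. Then $\bE B_i\le Ch$ for some $1\le i\le N-2$. Since $A$ is square, $AA^\top$ and $A^\top A$ have the same eigenvalues. By Markov's inequality, with probability at least $1/2$, both matrices are within $C\sqrt h$ of the identity. On this event $|\mathsf C\mathbf e_1|\ge1/2$, and the diagonal of $AA^\top$ shows that all nodes lie in the shell
\[
\mathcal O=\bigl\{\theta:\bigl||\theta|^2-d\bigr|\le C\sqrt h\bigr\},\qquad\gamma(\mathcal O)\le C\sqrt h .
\]

Keep the node laws, and add to $v_{i+1}$, on the second half of the parameter space and for $s\in[t_{i-1},t_i)$, the function
\[
h^{-1/4}\,\theta_1\mathbf 1_{\mathcal O}(\theta),\qquad\theta=\frac x{(t_i-s)\sqrt h}.
\]
Fit exactly at all other levels. For these values of $s$ we have $X_i=0$, and $\theta=\zeta_i$ at $x=X_{i+1}$. Hence $r_{i+1,\con}\le Ch\cdot h^{-1/2}\gamma(\mathcal O)\le Ch$, and \eqref{randombound} gives $\bE\,\cE\le Ch$. On the event above, however, $\widehat z_i(Q_i)=h^{-3/4}\mathsf C\mathbf e_1$ for these parameters, while $Z=0$. They have probability $h/(2T)$, so $\bE\,\cE\ge c\,h\cdot h\cdot h^{-3/2}=c\sqrt h$. This is a contradiction for small $h$. \qed

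\end{document}
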